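# Second-Order Efficient Estimation of Longitudinal Treatment Effects in Randomized Experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine a second-order efficiency bound for mean potential outcomes in longitudinal randomized experiments. Chihara et al. (2026) showed that regression adjustment through transition kernels attains the semiparametric bound $\Sigma$. In an A/B test, however, $\Sigma$ is the same whether or not intermediate data are recorded, so it cannot measure the value of modeling transitions. For regression functions in kernel balls and transitions with any polynomial degree of smoothing, we find the minimax value of $n\cdot\mathrm{MSE}-\Sigma$, including its exact constant. An exactly unbiased estimator attains it. The constant shows that transition modeling replaces the noise accumulated over the horizon by the noise of a single step. It also shows that cross-fitting with a fixed number of folds is second-order inefficient for every learner.

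## 1. Introduction

Randomized experiments often follow their units for many periods, and regression adjustment is the standard way to turn the recorded covariates into precision. Chihara et al. (2026) adjust for evolving histories by integrating an outcome regression along estimated transition kernels. Their main result is that a cross-fitted estimator is asymptotically normal and attains the semiparametric bound $\Sigma$. It assumes $2+\delta$ moments, a stability condition, and nuisance errors of order $o_p(n^{-1/4})$.

A first-order result cannot rank the many estimators that attain $\Sigma$. This matters most in A/B tests, the design used in their experiments. There the correction terms telescope, and $\Sigma$ equals the bound for an experiment that records only the baseline covariates and the final outcome. Any advantage of their estimator over consistent baseline adjustment must therefore lie in the next term of the risk.

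In this paper, we compute that term. For the classes defined in Section 5, we prove

$$
\inf_{\hat\mu}\sup_P\big\{n\,\mathbb E_P(\hat\mu-\mu)^2-\Sigma(P)\big\}
\sim \mathsf P_\alpha\sum_{\tau=1}^t\Big(\frac1{\pi_\tau}-\frac1{\pi_{\tau-1}}\Big)L_\tau^{1-\gamma}\Big(\frac{\sigma_\tau^2}{n\pi_\tau}\Big)^{\gamma}.
$$

Here $\pi_\tau$ is the probability of following the target treatment path through period $\tau$, and $\sigma_\tau^2$ bounds the variance of the one-step innovation. The features have eigenvalues of order $L_\tau j^{-\alpha}$, the exponent is $\gamma=\alpha/(\alpha+1)$, and $\mathsf P_\alpha$ is Pinsker's constant. The infimum runs over all estimators.

Our estimator learns the low frequencies of each regression function from the whole remaining trajectory, and the high frequencies from the next step alone.

**Contributions.** (i) We derive the exact second-order bound and attain it with an unbiased estimator that does not know the covariate law or the transitions. (ii) We find the exact factor gained from intermediate data in an A/B test. (iii) We show that $K$-fold cross-fitting inflates the second-order term by at least $(K/(K-1))^\gamma$. (iv) With universal features, our construction retains the conclusions of Chihara et al. under a finite second moment alone.

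**Outline.** Section 2 discusses earlier work, and Section 3 fixes the model. Section 4 constructs the estimator, Section 5 states the results, and Section 6 concludes. The proofs are in the appendix.

## 2. Related Work

**Longitudinal treatment effects.** The efficient score used here comes from the theory of monotone missing data (Robins & Rotnitzky, 1995). First-order efficiency has also been established for off-policy evaluation (Kallus & Uehara, 2020) and adaptive longitudinal designs (Zhang & van der Laan, 2026). Karlsson et al. (2022) showed that intermediate states improve the prediction of a final outcome in linear Gaussian Markov systems. The gain quantified here has the same origin.

**Regression adjustment.** With known assignment probabilities, consistent nuisance estimates suffice for first-order efficiency (Wager et al., 2016; Kallus & Uehara, 2020; Rafi, 2023). Leave-one-out adjustment is also known to be unbiased (Wager et al., 2016; Wu & Gagnon-Bartsch, 2018). Lemma 1 and Theorem 1 apply these principles, and we do not claim the principles as new. For one-period experiments, Li and Simchi-Levi (2026) obtain the minimax rate of approach to the efficiency bound, up to logarithmic factors, while also learning the allocation. Kelley and Wager (2026) give higher-order expansions for linear adjustment.

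**Semiparametric estimation.** The closest work is Golubev and Härdle (2000). They showed that the second-order minimax term in a partially linear model is governed by the filtering problem of Pinsker (1980); see also Dalalyan et al. (2006). That model corresponds to one period with a constant treatment effect. We borrow Pinsker's filter and prior. Our lower bound uses the van Trees inequality (Gill & Levit, 1995) with data-dependent weights, in the spirit of Bobrovsky et al. (1987).

We know of no earlier second-order bound for longitudinal experiments. The new features are nuisances at several dependent stages, a target that depends on unknown covariate laws, and the reduction to one-step noise.

## 3. Problem Definition

We use the model of Chihara et al. (2026). In period $\tau$, each of $n$ units has covariates $X_\tau$, a treatment $W_\tau$ and a real outcome $Y_\tau$. Fix a time $t$ and a feasible path $\bar w_t$, and let $X_\tau,Y_\tau$ denote potential values under this path. Put $Y_0=0$, $Y=Y_t$, and

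$$\bar H_\tau=(X_1,\dots,X_\tau,Y_1,\dots,Y_{\tau-1}),\qquad \bar H_{t+1}=(\bar H_t,Y).$$

Let $I_\tau=1\{\bar W_\tau=\bar w_\tau\}$, with $I_0=1$. We observe $\bar H_\tau$ when $I_{\tau-1}=1$. Define

$$\pi_\tau=\mathbb EI_\tau,\qquad J_\tau=\frac{I_\tau}{\pi_\tau},\qquad a_\tau=J_{\tau-1}-J_\tau,\qquad c_\tau=\frac1{\pi_\tau}-\frac1{\pi_{\tau-1}}.$$

We write $\|f\|_2$ for the $L_2$ norm of a function of a fresh potential history.

**Assumption 1 (Randomized experiment).** Units are i.i.d. and SUTVA holds. The assignment $\bar W_t$ is independent of the potential trajectory, its path probabilities are known and lie in $(0,1)$, and $\mathbb EY^2<\infty$.

**Remark 1 (Skipping periods).** If $\pi_\tau=\pi_{\tau-1}$, then $a_\tau=0$. Any such periods may be dropped and the others renumbered, so that assumptions are needed only at the retained periods. In an A/B test, only period 1 must be retained.

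### 3.1 Parameters of Interest

The target is $\mu=\mathbb EY$, and $\theta_t$ collects these means over the feasible paths. Let $\Gamma_\tau=\mathbb E[Y\mid\bar H_\tau]$ and $D_\tau=\Gamma_{\tau+1}-\Gamma_\tau$. The efficient influence function and bound of Chihara et al. are

$$\psi=\Gamma_1-\mu+\sum_{\tau=1}^tJ_\tau D_\tau,\qquad \Sigma(P)=\operatorname{Var}\Gamma_1+\sum_{\tau=1}^t\frac{\mathbb ED_\tau^2}{\pi_\tau}.$$

Stacking $\psi$ over paths gives their covariance bound $\Sigma_t$. We study the *excess risk*

$$\mathcal E_n(\hat\mu,P)=n\,\mathbb E_P(\hat\mu-\mu)^2-\Sigma(P).$$

## 4. Estimation Method

### 4.1 Leave-One-Out Adjustment

For functions $g=(g_\tau)_{\tau\le t}$, let $\Psi(g)=J_tY+\sum_\tau a_\tau g_\tau(\bar H_\tau)$. This is the uncentered score of Chihara et al. after summation by parts. We consider estimators

$$\hat\mu=\frac1n\sum_{i=1}^n\Psi_i(\hat g^{(i)}).\tag{1}$$

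**Lemma 1 (Risk identity).** Suppose each $\hat g^{(i)}$ is computed without unit $i$ and has finite mean squared error. Put $Q_i=\sum_\tau a_{i\tau}(\hat g^{(i)}_\tau-\Gamma_\tau)(\bar H_{i\tau})$. Then $\hat\mu$ is unbiased, and

$$\hat\mu-\mu=\frac1n\sum_i(\psi_i+Q_i),\qquad \mathcal E_n(\hat\mu,P)=\frac1n\,\mathbb E\Big(\sum_iQ_i\Big)^2.$$

### 4.2 Estimation Procedure

For each $\tau\le t$, choose a real offset $o_\tau(\bar H_\tau)$ and a feature map $\phi_\tau(\bar H_\tau)$ into a separable Hilbert space, with $\|\phi_\tau\|\le R$. The offset can be zero, the last outcome, or a forecast fixed in advance. Set $o_{t+1}=Y$, $\phi_{t+1}=0$ and $C_\tau=\mathbb E[\phi_\tau\otimes\phi_\tau]$.

The tuning constants are $\alpha>1$ and $L_\tau,x_\tau>0$. Put $\gamma=\alpha/(\alpha+1)$ and

$$\kappa_\tau=L_\tau^{1-\gamma}\Big(\frac{\alpha\,x_\tau}{(\alpha+1)(\alpha+2)\,n}\Big)^{\gamma}.\tag{2}$$

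The *two-filter* version uses $\kappa_\tau'=\max(\kappa_\tau,n^{-\gamma/2})$. The *one-filter* version uses $\kappa'_\tau=\kappa_\tau$.

**Step 1. Pilot estimation.** Let $\mathbb P_k$ average over the first $k$ units, and let $\rho_k=k^{-\gamma}$. Define

$$\hat C_{\tau,k}=\mathbb P_k[J_t\,\phi_\tau\otimes\phi_\tau],\qquad \tilde\beta_{\tau,k}=(\hat C_{\tau,k}+\rho_k)^{-1}\mathbb P_k[J_t\phi_\tau(Y-o_\tau)].$$

Let $\tilde g_{\tau,k}=o_\tau+\langle\tilde\beta_{\tau,k},\phi_\tau\rangle$, with $\tilde\beta_{\tau,0}=0$. For $i\le n_0=\lceil n/\log n\rceil$, use $\hat g_\tau^{(i)}=\tilde g_{\tau,i-1}$. We omit the index $k$ when $k=n_0$.

**Step 2. Filtering the transitions.** Let $F_\kappa(z)=(1-\sqrt{\kappa/z})_+$ and $M_\kappa(z)=F_\kappa(z)/z$, both zero for $z\le\kappa$. For every unit after the first $n_0$, compute

$$r_s=J_s(\tilde g_{s+1}-\tilde g_s),\qquad \xi_\tau=M_{\kappa_\tau}(\hat C_\tau)\phi_\tau\,r_\tau+M_{\kappa'_\tau}(\hat C_\tau)\phi_\tau\sum_{s>\tau}r_s.$$

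With $N=n-n_0$, for $i>n_0$ use

$$\hat g^{(i)}_\tau=o_\tau+\Big\langle F_{\kappa_\tau}(\hat C_\tau)\tilde\beta_\tau+\frac1{N-1}\sum_{j>n_0,\,j\ne i}\xi_{j\tau},\ \phi_\tau\Big\rangle.$$

We denote the resulting estimator (1) by $\hat\mu^\star$. It can be computed from Gram matrices and needs no Monte Carlo integration.

### 4.3 Statistical Inference

Let $\hat\Sigma_t$ be the sample covariance of the scores $\Psi_i(\hat g^{(i)})$, stacked over paths. Theorem 1 justifies the usual Wald intervals based on $\hat\Sigma_t$.

## 5. Asymptotic Distribution and Risk

We first check that nothing is lost at first order.

**Theorem 1 (Asymptotic normality).** Let Assumption 1 hold. Suppose $o_\tau\in L_2$ and $\Gamma_\tau-o_\tau$ lies in the $L_2$-closure of the functions $\langle b,\phi_\tau\rangle$, for each $\tau$. Then, for either version and any tuning constants, $\hat\mu^\star$ is unbiased and $\mathcal E_n(\hat\mu^\star,P)\to0$. If this holds for every path, then

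$$\sqrt n(\hat\theta_t^\star-\theta_t)\rightsquigarrow\mathcal N(0,\Sigma_t),\qquad\hat\Sigma_t\to_p\Sigma_t.$$

For zero offsets and Gaussian-kernel features of the full history, the closure condition holds under every law (Steinwart & Christmann, 2008, Theorem 4.63).

The second-order term depends on how hard the regressions are. We describe this by the following assumptions.

**Assumption 2 (Regression class).** For each $\tau\le t$:

- (a) $\Gamma_\tau=o_\tau+\langle\beta_\tau,\phi_\tau\rangle$ with $\|\beta_\tau\|\le1$.
- (b) The $j$th eigenvalue of $C_\tau$ is at most $(1+1/\log n)\lambda_{\tau j}$, where $\lambda_{\tau j}$ is a fixed sequence with $j^\alpha\lambda_{\tau j}\to L_\tau$.
- (c) $\mathbb E[D_\tau^2\mid\bar H_\tau]\le\sigma_\tau^2$, for a fixed $\sigma_\tau>0$.

**Assumption 3 (Smoothing transitions).** For fixed $B<\infty$ and $\zeta\in(0,1]$, every $f=\langle b,\phi_{\tau+1}\rangle$ and every $\kappa\in(0,1]$ satisfy

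$$\min_{\vartheta}\Big\{\big\|\mathbb E[f\mid\bar H_\tau]-\langle\vartheta,\phi_\tau\rangle\big\|_2^2+\kappa\|\vartheta\|^2\Big\}\le B\kappa^\zeta\|f\|_2^2.$$

Let $\mathcal P_n$ be the set of laws satisfying Assumptions 1 and 2, and let $\mathcal P_n^{\rm sm}$ be those that also satisfy Assumption 3. Other radii in (a) are obtained by rescaling $\phi_\tau$. The slack in (b) leaves room for the covariate law to vary. The noise may be heteroscedastic and needs only two moments. Assumption 3 holds for Markov covariates with Hölder transition densities (Appendix C), and it is vacuous when only one period is retained.

The last assumption concerns the chosen maps and is used only for lower bounds.

**Assumption 4 (Richness).** For each $\tau\le t$, we have $o_\tau=Y_{\tau-1}$, and $\phi_\tau$ is a function of $X_\tau$. The constant $1$ equals $\langle b,\phi_\tau\rangle$ for some $b$ with $\|b\|^2\le B$. Under some law $\nu_\tau$ of $X_\tau$, the eigenvalues of $C_\tau$ are $\lambda_{\tau j}$.

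Define the one-step noise $v_\tau=\sigma_\tau^2/\pi_\tau$, the accumulated noise $\bar v_\tau=\sum_{s\ge\tau}v_s$, and

$$\Lambda(x)=\mathsf P_\alpha\sum_{\tau=1}^tc_\tau L_\tau^{1-\gamma}x_\tau^{\gamma},\qquad \mathsf P_\alpha=(\alpha+1)^{1-\gamma}\Big(\frac{\alpha}{\alpha+2}\Big)^{\gamma}.$$

**Theorem 2 (Second-order efficiency bound).**

(i) For any offsets and features, the two-filter estimator with $x=v$ satisfies

$$\limsup_n\ n^\gamma\sup_{P\in\mathcal P_n^{\rm sm}}\mathcal E_n(\hat\mu^\star,P)\le\Lambda(v).$$

The one-filter estimator with $x=\bar v$ satisfies the same inequality over $\mathcal P_n$, with $\Lambda(\bar v)$ on the right.

(ii) Under Assumption 4, with the infimum over all estimators,

$$\lim_n\ n^\gamma\inf_{\hat\mu}\sup_{P\in\mathcal P_n^{\rm sm}}\mathcal E_n(\hat\mu,P)=\Lambda(v).$$

We call such a limit a *second-order constant*. The corollaries below concern $\mathcal P_n^{\rm sm}$ under Assumption 4.

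**Corollary 1 (Value of the transitions).** In an A/B test, where $\pi_1=\dots=\pi_t=\pi$, the second-order constant is

$$\mathsf P_\alpha\,(1/\pi-1)\,L_1^{1-\gamma}(\sigma_1^2/\pi)^\gamma.$$

Among estimators that use only baseline covariates, assignments and final outcomes, it is larger by exactly the factor $\big(\sum_\tau\sigma_\tau^2/\sigma_1^2\big)^\gamma$.

With equal innovation variances, the factor is $t^\gamma$. The intermediate data are then worth as much as a $t$-fold larger sample for the baseline regression.

**Corollary 2 (Cost of cross-fitting).** Fix $K\ge2$. Let $\hat\mu$ be the estimator (1) with $K$-fold cross-fitting on equal folds. Allow any learners whose mean squared errors are bounded over $\mathcal P_n^{\rm sm}$ for each $n$. Then

$$\liminf_n\ n^\gamma\sup_{P\in\mathcal P_n^{\rm sm}}\mathcal E_n(\hat\mu,P)\ge\Big(\frac K{K-1}\Big)^{\gamma}\Lambda(v).$$

This covers the algorithm of Chihara et al. with any transition model, when it is run with the design probabilities rather than their empirical versions.

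**Corollary 3 (Average treatment effect).** Consider two arms of probability $1/2$ that satisfy the assumptions with the same maps and constants. For the difference of the two means, measured against its own efficiency bound, the second-order constant is $4\,\mathsf P_\alpha L_1^{1-\gamma}\sigma_1^{2\gamma}$.

## 6. Conclusion

We extended the efficiency theorem of Chihara et al. (2026) to the next order, with matching constants in the upper and lower bounds. The second-order term measures what transition modeling contributes in an A/B test, and it separates estimators that share the same limit law.

**Limitations.** The optimal tuning uses the constants of the class. The lower bound is proved under Assumption 4, although the upper bound holds for all offsets and features. Without Assumption 3, we place the constant between $\Lambda(v)$ and $\Lambda(\bar v)$; these agree when one period is retained. The horizon is fixed, and we have not studied finite-sample performance.

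## Appendix A. Preliminaries

Whenever Assumption 2 is in force, the constants in $\lesssim$, $O(\cdot)$ and $o(\cdot)$ are uniform over the class.

### A.1 Orthogonality

The indicators are nested, so $\mathbb E[J_sJ_\tau]=1/\pi_{\min(s,\tau)}$. Hence

$$\mathbb E[a_\tau J_s]=0\ \ (0\le s<\tau),\qquad \mathbb E[a_\tau J_\tau]=-c_\tau,\qquad \mathbb E[a_\tau a_s]=c_\tau1\{s=\tau\}.\tag{3}$$

We use two kinds of square-integrable functions of a unit.

- An *adjustment term* has the form $\sum_\tau a_\tau f_\tau(\bar H_\tau)$.
- An *innovation term* has the form $f_0(X_1)+\sum_sJ_sZ_s$, where $Z_s$ is a function of $\bar H_{s+1}$ and $\mathbb E[Z_s\mid\bar H_s]=0$.

**Fact (O).** An adjustment term has mean zero and second moment $\sum_\tau c_\tau\|f_\tau\|_2^2$. It is orthogonal to every innovation term.

Indeed, randomization gives $\mathbb E[a_\tau f_\tau J_sZ_s]=\mathbb E[a_\tau J_s]\,\mathbb E[f_\tau Z_s]$. The first factor vanishes for $s<\tau$ and the second for $s\ge\tau$. The other claims follow from (3) in the same way.

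### A.2 Concentration

We use the operator Bernstein inequality (Tropp, 2015, Chapter 7; Minsker, 2017). Let $\Xi_i$ be independent, centered, self-adjoint Hilbert–Schmidt operators of norm at most $u$. Let $V=\sum_i\mathbb E\Xi_i^2$ have norm at most $q$. Then, for $y\ge\sqrt q+u/3$,

$$\Pr\Big(\Big\|\sum_i\Xi_i\Big\|>y\Big)\le14\Big(1+\frac{\operatorname{tr}V}q\Big)\exp\Big(-\frac{y^2}{2q+2uy/3}\Big).$$

Drop the index $\tau$. Apply the inequality to the centered versions of $J_t(C+\rho)^{-1/2}(\phi\otimes\phi)(C+\rho)^{-1/2}$. We may take $u=R^2/(\pi_t\rho)$ and $q=ku$, since $V\preceq ku\,C(C+\rho)^{-1}$. For $\rho,\eta\in(0,1]$ and a constant $K_0$, this gives

$$\Pr\big(\|(C+\rho)^{-1/2}(\hat C_k-C)(C+\rho)^{-1/2}\|>\eta\big)\le K_0\rho^{-1}e^{-k\rho\eta^2/K_0}.\tag{4}$$

Replacing one unit changes this norm by at most $u/k$. After enlarging $K_0$, the bound therefore also holds conditionally on any one unit.

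Comparing the ridge objective with its value at zero gives $\rho_k\|\tilde\beta_{s,k}\|^2\le\mathbb P_k[J_t(Y-o_s)^2]$. If $E$ is the event in (4), conditioning on each summand yields

$$\mathbb E\Big[1_E\Big(1+\sum_s\|\tilde\beta_{s,k}\|^2\Big)\Big]\lesssim(\rho\rho_k)^{-1}e^{-k\rho\eta^2/K_0}.\tag{5}$$

### A.3 The Pilot

The next lemma is a standard ridge calculation (cf. Caponnetto & De Vito, 2007).

**Lemma 2.** Let $\mathcal R_k=\sum_\tau\mathbb E\big[\|\tilde g_{\tau,k}-\Gamma_\tau\|_2^2+\rho_k\|\tilde\beta_{\tau,k}\|^2\big]$. Under the conditions of Theorem 1, $\mathcal R_k$ is finite and tends to zero. On $\mathcal P_n$, we have $\mathcal R_k\lesssim k^{-\gamma}$.

*Proof.* Put $\rho=\rho_k$. Let $\beta_\rho$ minimize $\|\Gamma-o-\langle b,\phi\rangle\|_2^2+\rho\|b\|^2$, and let $g_\rho=o+\langle\beta_\rho,\phi\rangle$. The minimum tends to zero by the closure condition, and it is at most $\rho$ on $\mathcal P_n$. The normal equations give

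$$(\hat C_k+\rho)(\tilde\beta_k-\beta_\rho)=(\mathbb P_k-\mathbb E)[J_t\phi(Y-g_\rho)].$$

Apply (4) with $\eta=1/2$. Outside its event, $\hat C_k+\rho\succeq(C+\rho)/2$, and on its event we use (5). Thus

$$\mathbb E\|(C+\rho)^{1/2}(\tilde\beta_k-\beta_\rho)\|^2\lesssim\frac1k\,\mathbb E\big[\|(C+\rho)^{-1/2}\phi\|^2(Y-g_\rho)^2\big]+\frac1k.$$

Since $\|Y-g_\rho\|_2\le\|Y-o\|_2$, the right side is $O(1/(k\rho))$, which tends to zero. On $\mathcal P_n$, we have $\|\beta_\rho\|\le1$, so $\mathbb E[(Y-g_\rho)^2\mid\bar H_\tau]$ is bounded. Also $\operatorname{tr}C(C+\rho)^{-1}\lesssim\rho^{-1/\alpha}=k^{1-\gamma}$. The right side is then $O(k^{-\gamma})$. ∎

## Appendix B. Proofs

### B.1 Proof of Lemma 1

The expansion follows from $\Psi(\Gamma)=\mu+\psi$. Given the other units, $Q_i$ is an adjustment term in unit $i$, and $\sum_j\psi_j$ is an innovation term. By (O), $Q_i$ has mean zero and is uncorrelated with $\sum_j\psi_j$. ∎

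### B.2 Proof of Theorem 1

**Step 1. Exact decomposition.** Let $\mathbb E_0$ denote expectation given the first $n_0$ units. Define

$$\bar\beta_\tau=F_{\kappa_\tau}(\hat C_\tau)\tilde\beta_\tau+\mathbb E_0\xi_\tau,\qquad \bar g_\tau=o_\tau+\langle\bar\beta_\tau,\phi_\tau\rangle,\qquad k_{ij}=\sum_\tau a_{i\tau}\langle\xi_{j\tau}-\mathbb E_0\xi_\tau,\phi_{i\tau}\rangle.$$

For $i>n_0$,

$$Q_i=\sum_\tau a_{i\tau}(\bar g_\tau-\Gamma_\tau)(\bar H_{i\tau})+\frac1{N-1}\sum_{j>n_0,\,j\ne i}k_{ij}.$$

The kernel $k_{ij}$ has mean zero in each unit separately. The first $n_0$ terms $Q_i$ are martingale differences, and the others have $\mathbb E_0Q_i=0$. Lemma 1 therefore gives, for any distinct $i,j>n_0$,

$$\mathcal E_n=\frac1n\sum_{l\le n_0}\mathbb EQ_l^2+\frac Nn\sum_\tau c_\tau\mathbb E\|\bar g_\tau-\Gamma_\tau\|_2^2+\frac{N}{n(N-1)}\,\mathbb E[k_{ij}^2+k_{ij}k_{ji}].\tag{6}$$

**Step 2. Spectral bounds.** Put $\eta=1/\log n$ and $\rho_*=\eta n^{-\gamma}$. Let $\Omega_n$ be the event that, for every $\tau$, the norm in (4) with $k=n_0$ and $\rho=\rho_*$ is at most $\eta/2$.

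Given the pilot, the last two terms of (6) are bounded by a power of $n$ times $1+\sum_s\|\tilde\beta_s\|^2$. By (5), the contribution of $\Omega_n^c$ to them is smaller than any power of $n$. From now on we restrict these terms to $\Omega_n$.

Fix $\tau$ and drop it from the notation. Let $F,M$ and $F',M'$ be the filters at $\kappa$ and $\kappa'$, applied to $\hat C$. Put $G=\hat C+\rho_*$ and $|b|_*=\|G^{1/2}b\|$. On $\Omega_n$,

$$\pm(\hat C-C)\preceq\eta G,\qquad C\preceq(1+\eta)G,\qquad G\preceq(1+\eta)(C+\rho_*).\tag{7}$$

In particular, $\|\langle b,\phi\rangle\|_2^2\le(1+\eta)|b|_*^2$. The filters commute with $G$, and $\rho_*/\kappa\to0$. Scalar calculation gives, for large $n$,

$$G(1-F)^2\preceq\kappa+\rho_*,\qquad GM\preceq(1+\rho_*/\kappa)F,\qquad GM^2\preceq2/\kappa.\tag{8}$$

The same bounds hold with primes, and $0\preceq M'\preceq M$. For $\tilde M=M$ or $\tilde M=M-M'$, (7) and (8) imply

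$$|\tilde M(\hat C-C)b|_*\le2\eta|b|_*,\qquad |\tilde M\,\mathbb E_0[\phi f]|_*\le3\|f\|_2.\tag{9}$$

Let $h=\mathbb E_0[\tilde g_{\tau+1}-\Gamma_{\tau+1}\mid\bar H_\tau]$. Randomization and telescoping give

$$\mathbb E_0[\phi r_\tau]=\mathbb E_0[\phi(\Gamma_\tau-\tilde g_\tau+h)],\qquad \mathbb E_0\Big[\phi\sum_{s>\tau}r_s\Big]=-\mathbb E_0[\phi h].$$

Consequently,

$$\bar\beta=F\tilde\beta+M\,\mathbb E_0[\phi(\Gamma_\tau-\tilde g_\tau)]+(M-M')\,\mathbb E_0[\phi h].\tag{10}$$

**Step 3. Convergence.** By Lemma 2, the first term of (6) is $O(n_0/n)$. Since $\kappa+\rho_*\lesssim\rho_{n_0}$, equations (8)–(10) give $\mathbb E|\bar\beta-\tilde\beta|_*^2\lesssim\mathcal R_{n_0}$, so the second term tends to zero. By (8), $\mathbb E|\xi_\tau|_*^2\lesssim1/\kappa$. Cauchy–Schwarz then bounds the third term by $O(n^{\gamma-1})$.

Thus $\mathcal E_n\to0$, which means that $n^{-1/2}\sum_iQ_i\to0$ in $L_2$. The central limit theorem for the stacked $\psi_i$ gives normality. The same bounds give $n^{-1}\sum_i\mathbb EQ_i^2\to0$, so $\hat\Sigma_t$ is consistent. ∎

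### B.3 Proof of Theorem 2(i)

We evaluate (6) up to $o(n^{-\gamma})$, keeping the notation above. By Lemma 2, its first term is $O(n_0^{1-\gamma}/n)=o(n^{-\gamma})$. Note also that $n_0^{-\gamma}\le n^{-\gamma}(\log n)^\gamma$.

**Step 1. Bias of the filter.** Let $\Delta=\tilde\beta-\beta$. Since $F=M\hat C$, equation (10) becomes

$$\bar\beta-\beta=-(1-F)\beta+M(\hat C-C)\Delta+(M-M')\,\mathbb E_0[\phi h].$$

By (8), the first term has squared $|\cdot|_*$-norm at most $\kappa+\rho_*$. By (7), (9) and Lemma 2, the second has expected squared norm $O(\eta^2n_0^{-\gamma})=o(n^{-\gamma})$. The third vanishes in the one-filter version.

In the two-filter version, apply Assumption 3 at level $\kappa'$ to $f=\tilde g_{\tau+1}-\Gamma_{\tau+1}$, and let $\vartheta$ be the minimizer. The third term equals

$$(F-F')\vartheta-(M-M')(\hat C-C)\vartheta+(M-M')\,\mathbb E_0[\phi(h-\langle\vartheta,\phi\rangle)].$$

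We have $0\preceq F-F'\preceq1-F'$. Also $|\vartheta|_*\lesssim\|f\|_2$, because $\|h\|_2\le\|f\|_2$ and $\rho_*\le\kappa'$. By (8) and (9), the squared norm of the display is $O\big((\kappa'^{\,\zeta}+\eta^2)\|f\|_2^2\big)$. Its expectation is $o(n^{-\gamma})$. In both versions,

$$\mathbb E\|\bar g_\tau-\Gamma_\tau\|_2^2\le\kappa_\tau+o(n^{-\gamma}).\tag{11}$$

**Step 2. Variance of the filter.** Write $\xi=\xi^D+\xi^e$, where $\xi^D$ is obtained by replacing each $r_s$ with $J_sD_s$. By (8),

$$\mathbb E|\xi^e|_*^2\lesssim\mathcal R_{n_0}/\kappa\lesssim\log n.\tag{12}$$

The $D_s$ are martingale differences, so Assumption 2(c), (7) and (8) give

$$\mathbb E_0|\xi^D|_*^2\le v_\tau\operatorname{tr}(GM^2C)+(\bar v_\tau-v_\tau)\operatorname{tr}(GM'^2C)\le(1+o(1))\big\{v_\tau\operatorname{tr}F^2+(\bar v_\tau-v_\tau)\operatorname{tr}F'^2\big\}.$$

By (7) and the min–max principle, the $j$th eigenvalue of $\hat C$ is at most $(1+\eta)^2(\lambda_{\tau j}+\rho_*)$. Put $p=(L_\tau/\kappa)^{1/\alpha}$, which has order $n^{1-\gamma}$. A Riemann sum gives

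$$\operatorname{tr}F^2\le(1+o(1))\,p\int_0^1(1-z^{\alpha/2})^2dz=(1+o(1))\frac{p\,\alpha^2}{(\alpha+1)(\alpha+2)}.$$

In the two-filter version, the same argument gives $\operatorname{tr}F'^2=O(n^{(1-\gamma)/2})=o(p)$. Definition (2) is equivalent to

$$\kappa=\frac{x_\tau p}n\cdot\frac\alpha{(\alpha+1)(\alpha+2)}.\tag{13}$$

Hence, with the stated choice of $x$ in either version, $n^{-1}\mathbb E|\xi_\tau|_*^2\le\alpha\kappa_\tau+o(n^{-\gamma})$. By (O),

$$n^{-1}\mathbb Ek_{ij}^2\le\alpha\sum_\tau c_\tau\kappa_\tau+o(n^{-\gamma}).\tag{14}$$

**Step 3. Covariance between units.** Split $k_{ij}=k_{ij}^D+k_{ij}^e$ in the same way. As a function of unit $j$, $k^D_{ij}$ is an innovation term, while $k_{ji}^D$ and $k_{ji}^e$ are adjustment terms. Applying (O) in unit $j$, and symmetrically in unit $i$, gives

$$\mathbb E[k_{ij}k_{ji}]=\mathbb E[k^e_{ij}k^e_{ji}].$$

By (12) and Cauchy–Schwarz, this is $O(\log n)$.

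Substituting this bound, (11) and (14) into (6) yields

$$\mathcal E_n\le(\alpha+1)\sum_\tau c_\tau\kappa_\tau+o(n^{-\gamma})=(\Lambda(x)+o(1))\,n^{-\gamma}.\qquad∎$$

### B.4 Proof of Theorem 2(ii)

By part (i), only the lower bound remains. In this proof, each $\sigma_\tau$ denotes a number strictly below the class bound, and $v_\tau$ and $\kappa_\tau$ are computed from it with $x=v$. We let it increase to the class bound at the end.

**Step 1. The prior.** Compress $C_\tau$, computed under $\nu_\tau$, to the hyperplane orthogonal to $\int\phi_\tau\,d\nu_\tau$. By interlacing, its eigenvalues satisfy $j^\alpha\lambda'_j\to L_\tau$. Its eigenvectors give orthonormal, mean-zero functions $e_j\in L_2(\nu_\tau)$ with two properties:

- $\sum_jb_je_j=\langle\beta,\phi_\tau\rangle$ for a vector $\beta$ with $\|\beta\|^2=\sum_jb_j^2/\lambda_j'$.
- $\sum_j\lambda'_je_j^2\le R^2$ pointwise, by Bessel's inequality.

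We suppress $\tau$ in quantities indexed by $j$.

Fix $\delta\in(0,1/2)$ and let $p=(L_\tau/\kappa_\tau)^{1/\alpha}$. For $\delta p\le j\le(1-\delta)p$, put

$$d_j=\frac{v_\tau}n\Big(\sqrt{\lambda_j'/\kappa_\tau}-1\Big),\qquad u_j=\Big(\frac n{v_\tau}+\frac1{d_j}\Big)^{-1}=\frac{v_\tau}n\Big(1-\sqrt{\kappa_\tau/\lambda'_j}\Big).$$

These are positive for large $n$, and all sums over $j$ use this range. Riemann sums and (13) give

$$\sum_j\frac{d_j}{\lambda_j'}\to m_\delta=\frac{\int_\delta^{1-\delta}(z^{\alpha/2}-z^\alpha)\,dz}{\int_0^1(z^{\alpha/2}-z^\alpha)\,dz}<1,\qquad \lim_{\delta\to0}\lim_n\frac{\sum_ju_j}{\kappa_\tau}=\alpha+1.\tag{15}$$

Choose $m_\delta<m'<m''<1$. Let $\chi$ be a smooth function with values in $[0,1]$ that equals $1$ on $[0,m']$ and vanishes beyond $m''$. Independently over $\tau$, let $b_\tau=\sum_jb_je_j$ have coefficient density proportional to

$$\chi\Big(\sum_jb_j^2/\lambda_j'\Big)^2\prod_j\mathcal N(b_j;0,d_j).$$

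Since $\max_jd_j/\lambda_j'\to0$, Chebyshev's inequality shows that the normalizing constant tends to one. Differentiating the square root of the density bounds the Fisher information of coordinate $j$:

$$\mathcal I_j\le(1+o(1))\big(d_j^{-1/2}+4\|\chi'\|_\infty d_j^{1/2}/\lambda_j'\big)^2=(1+o(1))/d_j.\tag{16}$$

On the support, $\|b_\tau\|_\infty\le R$ and $\int b_\tau^2\,d\nu_\tau\le\max_j\lambda_j'=O(n^{-\gamma})$.

Let $\omega=(\log n)^{-2}$. Draw an independent scalar $\theta$ with density proportional to $\chi(\theta^2/\omega^2)^2$. It is symmetric, satisfies $|\theta|\le\omega$, and has Fisher information $O(\omega^{-2})$.

**Step 2. The submodel.** Given $(\theta,b)$, draw $X_\tau$ independently of the past, with $\nu_\tau$-density $1+\theta b_\tau/\pi_{\tau-1}$. Set

$$Y_\tau=Y_{\tau-1}+b_\tau(X_\tau)+\theta v_\tau+\sigma_\tau\epsilon_\tau,$$

where the $\epsilon_\tau$ are independent standard normal variables. Data generated after a unit leaves the path are constant. In skipped periods, the covariates are constant and the outcome does not change.

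For large $n$, these laws belong to $\mathcal P_n^{\rm sm}$, for the following reasons.

- $\Gamma_\tau-o_\tau$ equals $b_\tau$ plus a constant of size $O(\omega)$. Its coefficient norm is at most $\sqrt{m''}+O(\omega)$.
- The covariate densities are $1+O(\omega)$, which gives Assumption 2(b).
- $\mathbb E[D_\tau^2\mid\bar H_\tau]=\sigma_\tau^2+O(n^{-\gamma})$.
- For $f=\langle b',\phi_{\tau+1}\rangle$, the function $\mathbb E[f\mid\bar H_\tau]$ is a constant of size at most $\|f\|_2$. This gives Assumption 3.

Let $V=\sum_\tau\big(v_\tau+\pi_{\tau-1}^{-1}\int b_\tau^2\,d\nu_\tau\big)$. Direct calculation gives

$$\mu=\theta V,\qquad \Sigma(P)=\sum_\tau\Big(v_\tau+\frac{\operatorname{Var}b_\tau(X_\tau)}{\pi_{\tau-1}}\Big)\le V+O(\omega n^{-\gamma}).\tag{17}$$

**Step 3. Integration by parts.** From now on, $\mathbb E$ includes the prior. Since $|\mu|\le1$ for large $n$, we may assume $|\hat\mu|\le1$. Up to terms free of the parameters, the log joint density is

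$$\ell=\log(\text{prior})+\sum_{i,\tau}\Big\{I_{i,\tau-1}\log\Big(1+\frac{\theta b_\tau(X_{i\tau})}{\pi_{\tau-1}}\Big)-\frac{I_{i\tau}}{2\sigma_\tau^2}\big(Y_{i\tau}-Y_{i,\tau-1}-b_\tau(X_{i\tau})-\theta v_\tau\big)^2\Big\}.$$

Let $S_0=\partial_\theta\ell$, and let $S_{\tau j}=\partial_{\tau j}\ell$ be the derivative in coefficient $j$ of $b_\tau$. Define

$$A_{\tau j}=\frac1n\sum_ia_{i\tau}e_j(X_{i\tau}),\qquad U=\sum_{\tau,j}u_jA_{\tau j}S_{\tau j}.$$

Each imbalance $A_{\tau j}$ is a bounded statistic with mean zero under every parameter value.

The joint density is the square of a function that is smooth and compactly supported in the parameters. Integration by parts therefore gives

$$\mathbb E[(\hat\mu-\mu)S_0]=\mathbb EV,\qquad \mathbb E[(\hat\mu-\mu)A_{\tau j}S_{\tau j}]=\mathbb E[A_{\tau j}\,\partial_{\tau j}\mu]=0.$$

For any bounded statistic $f$ and any two parameter derivatives $\partial,\partial'$, it also gives

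$$\mathbb E[f\,\partial\ell\,\partial'\ell]=-\mathbb E[f\,\partial\partial'\ell].\tag{18}$$

Expanding $\mathbb E(\hat\mu-\mu-S_0/n-U)^2\ge0$, we obtain

$$n\,\mathbb E(\hat\mu-\mu)^2\ge2\,\mathbb EV-n^{-1}\mathbb ES_0^2-2\,\mathbb E[S_0U]-n\,\mathbb EU^2.\tag{19}$$

**Step 4. The three moments.** The information of one unit about $\theta$ is

$$\sum_\tau\Big(v_\tau+\frac1{\pi_{\tau-1}}\int\frac{b_\tau^2}{1+\theta b_\tau/\pi_{\tau-1}}\,d\nu_\tau\Big)=V+O(\omega n^{-\gamma}).$$

Adding the prior information gives

$$n^{-1}\mathbb ES_0^2=\mathbb EV+o(n^{-\gamma}).\tag{20}$$

Next,

$$\partial_{\tau j}\partial_\theta\ell=\sum_ie_j(X_{i\tau})\Big\{\frac{J_{i,\tau-1}}{(1+\theta b_\tau(X_{i\tau})/\pi_{\tau-1})^2}-J_{i\tau}\Big\}.$$

Multiply by $A_{\tau j}$ and take expectations. Terms from different units vanish, and (3) leaves $c_\tau\mathbb Ee_j(X_\tau)^2$. This equals $c_\tau$, because averaging over the symmetric $\theta$ returns the law $\nu_\tau$. By (18),

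$$\mathbb E[S_0U]=-\sum_\tau c_\tau\sum_ju_j.\tag{21}$$

Finally, apply (18) to $\mathbb EU^2$. Mixed derivatives between coefficients of different periods vanish, so we treat one $\tau$ at a time. The same symmetry gives $\mathbb E[A_{\tau j}A_{\tau k}\mid b]=(c_\tau/n)1\{j=k\}$. The prior thus contributes $(c_\tau/n)\sum_ju_j^2\mathcal I_j$.

Let $\mathcal K(y,y')=\sum_ju_je_j(y)e_j(y')$. The likelihood contributes at most

$$\mathbb E\sum_i\Big(\frac{I_{i\tau}}{\sigma_\tau^2}+O(\omega^2)\Big)\Big(\frac1n\sum_la_{l\tau}\mathcal K(X_{l\tau},X_{i\tau})\Big)^2\le(1+O(\omega))\frac{c_\tau}{v_\tau}\sum_ju_j^2+O(n^{-1})\,\mathbb E\mathcal K(X_\tau,X_\tau)^2.$$

Here the cross terms in $l$ vanish because the $a_{l\tau}$ are centered and independent of the potential covariates. The two terms on the right come from $l\ne i$ and $l=i$.

We have $\mathcal K(y,y)\le R^2\max_ju_j/\lambda_j'=o(1)$ and $\mathbb E\mathcal K(X_\tau,X_\tau)=\sum_ju_j=O(n^{-\gamma})$. With (16) and the definition of $u_j$, this gives

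$$n\,\mathbb EU^2\le\sum_\tau c_\tau\sum_ju_j+o(n^{-\gamma}).\tag{22}$$

**Step 5. Conclusion.** Insert (20)–(22) into (19), and use (17). Uniformly in $\hat\mu$,

$$\sup_{P\in\mathcal P_n^{\rm sm}}\mathcal E_n(\hat\mu,P)\ge n\,\mathbb E(\hat\mu-\mu)^2-\mathbb E\Sigma(P)\ge\sum_\tau c_\tau\sum_ju_j-o(n^{-\gamma}).$$

Multiply by $n^\gamma$ and let $n\to\infty$. Then let $\delta\to0$ and let each $\sigma_\tau$ increase to its class bound. By (15), the limit is $\Lambda(v)$. ∎

### B.5 Proof of Corollary 1

Only $c_1$ is nonzero, so Theorem 2 gives the first claim.

For the second, note that $\operatorname{Var}(Y\mid X_1)\le\sum_\tau\sigma_\tau^2$. Theorem 2(i), with only period 1 retained, gives the upper bound. For the lower bound, take $b_\tau=0$ for $\tau\ge2$ in the submodel of B.4. The law of $(X_1,Y)$ is then the one-period submodel with noise variance $\sum_\tau\sigma_\tau^2$. Apply B.4 to it, with the prior on $b_1$ tuned to that variance. ∎

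### B.6 Proof of Corollary 2

Use the submodel of B.4 with $\theta=0$. Build $\kappa_\tau,d_j,u_j$ and the prior from $v_\tau'=v_\tau K/(K-1)$. Let $S^{(i)}_{\tau j}$ be the score of the prior and of the units outside the fold of unit $i$. Put

$$U_i=\sum_{\tau,j}u_j\,a_{i\tau}e_j(X_{i\tau})S_{\tau j}^{(i)}.$$

Fix $b$ and all units other than $i$. Then $Q_i$ and $U_i$ are adjustment terms. For $l\ne i$, $U_l$ is an innovation term, since unit $i$ can enter it only through the scores $I_{i\tau}\epsilon_{i\tau}e_j(X_{i\tau})/\sigma_\tau$. By (O), $\mathbb E[Q_iU_l]=\mathbb E[U_iU_l]=0$.

The law of $\bar H_\tau$ does not involve $b_\tau$. For fixed training data, the $L_2$ inner product of $\hat g_\tau^{(i)}-\Gamma_\tau$ with $e_j$ therefore has derivative $-1$ in coefficient $j$ of $b_\tau$. Integration by parts and (16) give

$$\mathbb E[Q_iU_i]=\sum_\tau c_\tau\sum_ju_j,\qquad \mathbb EU_i^2=\sum_\tau c_\tau\sum_ju_j^2\Big(\frac n{v'_\tau}+\mathcal I_j\Big)\le(1+o(1))\sum_\tau c_\tau\sum_ju_j.$$

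Expand $\mathbb E\big(\sum_i(Q_i-U_i)\big)^2\ge0$ and use Lemma 1. The prior mean of $\mathcal E_n$ is at least $(1-o(1))\sum_\tau c_\tau\sum_ju_j$. As in B.4, this yields the constant $\Lambda(v')=(K/(K-1))^\gamma\Lambda(v)$. ∎

### B.7 Proof of Corollary 3

**Upper bound.** Take the difference of the two-filter estimators of the two arms, both with $x_1=\sigma_1^2$. Their values of $a_1$ are opposite, and $c_1=1$. Hence Lemma 1 and (6) hold with the errors of the two arms added.

By (11), the second term of (6) is at most $4\kappa_1+o(n^{-\gamma})$. The vectors $\xi_1$ of the two arms are never both nonzero, so their second moments add. Each has noise level $v_1=2x_1$, so the third term is at most $4\alpha\kappa_1+o(n^{-\gamma})$. The total is $4(\alpha+1)\kappa_1+o(n^{-\gamma})$, which gives the stated constant.

**Lower bound.** Draw $X_\tau\sim\nu_\tau$ without tilting. In the two arms, set

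$$Y_\tau=Y_{\tau-1}+1\{\tau=1\}\,b_1(X_1)\pm2\theta\sigma_\tau^2+\sigma_\tau\epsilon_\tau.$$

The effect is $\theta V$ with $V=4\sum_\tau\sigma_\tau^2$. Both its efficiency bound and the information per unit about $\theta$ equal $V$.

Let $A_j=(2/n)\sum_ia_{i1}e_j(X_{i1})$, where $a_1$ refers to the arm with the plus sign. Then $\partial_j\partial_\theta\ell=nA_j$ and $\mathbb E[A_jA_k\mid\theta,b]=(4/n)1\{j=k\}$. Every unit now carries information $1/\sigma_1^2$ about each coefficient. Steps 3–5 of B.4 therefore apply with $c_1$ replaced by $4$ and $v_1$ replaced by $\sigma_1^2$, including in the prior. ∎

## Appendix C. Sufficient Conditions for Assumptions

Let $X_\tau$ take values in the $d$-dimensional torus. Let $\phi_\tau$ be the Fourier feature map of a Sobolev space of order $r>d/2$, and let $o_\tau=Y_{\tau-1}$. When $Y_\tau$ is a cumulative outcome, Assumption 2(a) says that the expected remaining outcome is a function of $X_\tau$ lying in a Sobolev ball. Under the uniform law, lattice-point counting gives $j^\alpha\lambda_{\tau j}\to L_\tau$ with $\alpha=2r/d$. Assumption 4 then holds for large enough $B$.

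Suppose further that the law of $X_{\tau+1}$ given $\bar H_\tau$ has a density that depends only on $X_\tau$. Assume this density is bounded above and away from zero, and is uniformly Hölder in $X_\tau$ of some order $h\in(0,1]$. Then $\mathbb E[f(X_{\tau+1})\mid X_\tau]$ has Hölder norm $O(\|f\|_2)$.

Mollifying this function at scale $\varepsilon$ gives uniform error $O(\varepsilon^h\|f\|_2)$ and Sobolev norm $O(\varepsilon^{-r}\|f\|_2)$. Taking $\varepsilon=\kappa^{1/(2h+2r)}$ verifies Assumption 3 with $\zeta=h/(h+r)$. The estimator does not use $h$, $\zeta$ or $B$.
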